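\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\E}}

\title{Convergence of Z-Score Filtered Sharpness-Aware Minimization\\ by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Z-Score Filtered Sharpness-Aware Minimization (ZSharp) builds its ascent step from a few outlying gradient coordinates. Its convergence theorem was proved by estimating the linear and quadratic terms of the smoothness inequality separately. We give a shorter proof that merges them into one square, which the triangle inequality and one use of convexity then bound. The argument lowers the noise constants from $8$ and $4$ to $4$ and $8/3$. It also extends to all step sizes and ascent radii below the inverse smoothness constant. The theorem as originally printed has a misprinted update and omits two noise conditions that its proof uses. We prove it with the update and conditions of that proof, and show by counterexample that it fails if any one of the three corrections is left out.
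\end{abstract}

\section{Introduction}

Sharpness-Aware Minimization (SAM)~\cite{foret} updates the weights of a network with a gradient taken slightly uphill of them. ZSharp, introduced by Yun~\cite{yun}, selects the uphill point using only the gradient coordinates with extreme Z-scores. The main theorem of~\cite{yun} concerns a $\beta$-smooth loss $L$, a step size $\eta\le\frac1{4\beta}$, an ascent radius $r$ with $\beta^2r^2\le\frac14$, and a variance level $\sigma_\Omega^2/b$. It asserts that
\begin{equation}\label{eq:yun}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla L(w_t)\|^2
\le\frac{4}{T\eta}\bigl(L(w_0)-\E L(w_T)\bigr)
+\frac{8\beta^2r^2}{b}\sigma_\Omega^2+\frac{4\eta\beta}{b}\sigma_\Omega^2 .
\end{equation}

\paragraph{Existing Problem.}
The proof in~\cite{yun} splits the change in loss into an inner product and a second moment. It polarizes the inner product and applies Young's inequality to two different terms. It must then cancel the squared gradient at the ascent point, a quantity that appears nowhere in~\eqref{eq:yun}. The statement also needs repair: read literally, it is false, although the reading adopted in its proof is true.

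\paragraph{Our idea.}
If $g$ is the true gradient and $v$ is the descent direction, the smoothness inequality says that one step changes $2\beta L$ by at most
\[
\|g-\beta\eta v\|^2-\|g\|^2 .
\]
It therefore suffices to show that $g-\beta\eta v$ is shorter than $g$, up to noise. The triangle inequality bounds its length by a weighted average of three numbers, and squaring that average gives the theorem. No other quantity has to be estimated.

\section{Methodology}

\noindent\textbf{Preliminaries.}
The loss is $L:\R^d\to\R$, the mini-batch loss at iteration $t$ is $L_t$, and the batch size is $b$. The starting point $w_0$ is fixed, $\eta>0$, and $r\ge0$. For a random vector $X$ we write $\rms{X}=(\E\|X\|^2)^{1/2}$. This is the $L^2$ norm, so it obeys the triangle inequality.

\subsection{Sharpness-Aware Minimization}
Following the analyses in~\cite{af,yun}, we use an unnormalized ascent step. Given an ascent direction $h_t$, one iteration is
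\begin{equation}\label{eq:update}
w_{t+1/2}=w_t+r\,h_t,\qquad w_{t+1}=w_t-\eta\,v_t ,
\end{equation}
where $v_t$ is the stochastic gradient at $w_{t+1/2}$, denoted $\nabla L_t(w_{t+1/2})$ in~\cite{yun}.

The theorem in~\cite{yun} prints the second step as $w_{t+1}=w_{t+1/2}-\eta v_t$. We regard this as a misprint, since both the method (Section~2.1 there) and the proof (Appendix~C there) descend from $w_t$. Corollary~\ref{cor:other} gives a bound that is valid for the printed update.

\subsection{Z-Score Filtered Ascent Step}
To filter $x\in\R^d$, standardize its coordinates within each layer, and set to zero every coordinate of $x$ whose absolute score does not exceed the $Q_p$-th percentile. Call the result $x_\Omega$. ZSharp is~\eqref{eq:update} with $h_t=\nabla L_t(w_t)_\Omega$. The only property of the filter that our proof needs is
\begin{equation}\label{eq:filter}
\|x_\Omega\|\le\|x\| .
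\end{equation}

\section{Theoretical Analysis}

This section states the results, and Appendix~\ref{app:proof} proves them.

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient of $L$ is $\beta$-Lipschitz, with $\beta>0$.
\end{assumption}

\begin{assumption}[Ascent noise]\label{as:ascent}
For every $t$, $\E\|\nabla L_t(w_t)_\Omega-\nabla L(w_t)_\Omega\|^2\le\sigma_\Omega^2/b$.
\end{assumption}

\begin{assumption}[Descent noise]\label{as:descent}
For every $t$, the error $\xi_t=v_t-\nabla L(w_{t+1/2})$ satisfies
\[
\text{\rm(a)}\ \ \E\langle\xi_t,\nabla L(w_t)\rangle=0,
\qquad
\text{\rm(b)}\ \ \E\|\xi_t\|^2\le\sigma_\Omega^2/b .
\]
\end{assumption}

The first two assumptions are the stated hypotheses of the theorem in~\cite{yun}. The third is used without being stated in the proof of its one-step lemma. Part (a) enters where $v_t$ is replaced by $\nabla L(w_{t+1/2})$ inside an expected inner product, and part (b) enters in the bound on the term called $E_2$. Thus we assume nothing beyond what that proof uses. Both parts hold if $v_t$ comes from a fresh mini-batch whose gradient is unbiased with variance at most $\sigma_\Omega^2/b$.

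\begin{lemma}[One step]\label{lem}
Let Assumption~\ref{as:smooth} hold, and let $c=\beta\eta<1$, $0\le a<1$ and $s\ge0$. Let $w,\xi,e$ be square-integrable random vectors, and put $g=\nabla L(w)$ and $w^+=w-\eta(g+\xi+e)$. If
\begin{equation}\label{eq:hyp}
\E\langle\xi,g\rangle=0,\qquad \rms{\xi}\le s,\qquad \rms{e}\le a\bigl(\rms{g}+s\bigr),
\end{equation}
then
\begin{equation}\label{eq:step}
(1-a)\,\E\|g\|^2\le\frac2\eta\,\E\bigl[L(w)-L(w^+)\bigr]+\Bigl(\frac{a^2}{1-a}+\frac{c}{1-c}\Bigr)s^2 .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:smooth}--\ref{as:descent} hold, with $a=\beta r<1$ and $c=\beta\eta<1$. For every $T\ge1$, the ZSharp iterates~\eqref{eq:update} satisfy
\begin{equation}\label{eq:general}
\frac{1-a}{T}\sum_{t=0}^{T-1}\E\|\nabla L(w_t)\|^2
\le\frac{2}{T\eta}\bigl(L(w_0)-\E L(w_T)\bigr)
+\Bigl(\frac{a^2}{1-a}+\frac{c}{1-c}\Bigr)\frac{\sigma_\Omega^2}{b}.
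\end{equation}
In particular, if $\eta\le\frac1{4\beta}$ and $\beta^2r^2\le\frac14$, then
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla L(w_t)\|^2
\le\frac{4}{T\eta}\bigl(L(w_0)-\E L(w_T)\bigr)
+\frac{4\beta^2r^2}{b}\sigma_\Omega^2+\frac{8\eta\beta}{3b}\sigma_\Omega^2 ,
\end{equation}
and hence~\eqref{eq:yun} holds.
\end{theorem}

\begin{corollary}[Diminishing step sizes]\label{cor:dim}
Let Assumptions~\ref{as:smooth}--\ref{as:descent} hold and let $L$ be bounded below. Run~\eqref{eq:update} with deterministic $\eta_t\le\frac1{4\beta}$ and $r_t\le\frac1{2\beta}$ such that $\sum_t\eta_t=\infty$ and $\sum_t(\eta_t^2+\eta_tr_t^2)<\infty$. Then
\[
\sum_{t\ge0}\eta_t\,\E\|\nabla L(w_t)\|^2<\infty
\qquad\text{and}\qquad
\liminf_{t\to\infty}\E\|\nabla L(w_t)\|^2=0 .
\]
\end{corollary}

Assumption~\ref{as:descent}(a) can fail when both steps use the same mini-batch. The same lemma handles that case, and also the printed update.

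\begin{corollary}[Two other readings]\label{cor:other}
Let Assumption~\ref{as:smooth} hold.
\begin{enumerate}
\item[\rm(i)] Suppose that $h_t$ and $v_t$ use the same mini-batch loss $L_t$, that $\nabla L_t$ is $\beta$-Lipschitz, and that
\[
\E[\nabla L_t(w_t)\mid w_t]=\nabla L(w_t),\qquad
\E\|\nabla L_t(w_t)-\nabla L(w_t)\|^2\le\sigma_\Omega^2/b .
\]
Then Theorem~\ref{thm} holds without Assumptions~\ref{as:ascent} and~\ref{as:descent}.
\item[\rm(ii)] Suppose that $w_{t+1}=w_{t+1/2}-\eta v_t$ and that Assumptions~\ref{as:ascent} and~\ref{as:descent} hold. Then~\eqref{eq:general} holds with $a=\beta r+r/\eta$ and $c=\beta\eta$, provided both are less than $1$.
\end{enumerate}
\end{corollary}

\section{Counterexamples}

The first three examples show that no one of the corrections can simply be omitted. The fourth concerns the radius. None is needed for the proofs.

\medskip\noindent\textbf{Settings.}
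Take one layer with $d=20$ and $Q_p=0.95$. Let $u=(1,0,\dots,0)$ and $z=(0,1,\dots,1)$. For $x\ne y$, the vector $xu+yz$ has absolute Z-score $\sqrt{19}$ in its first coordinate and $1/\sqrt{19}$ in the others, so $(xu+yz)_\Omega=xu$. Any mask sends $0$ to $0$. We set $w_0=u$ and $\beta=b=1$, and let $\varepsilon_t$ be independent uniform signs. Except in the last example, $L(w)=\frac12\|w\|^2$. Every example has $v_t=\nabla L_t(w_{t+1/2})$ and satisfies all the hypotheses printed in~\cite{yun} on the loss and the noise, including unbiasedness at $w_t$.

\medskip\noindent\textbf{The printed update.}
Let $L_t=L$, $\eta=\frac14$ and $r=\frac12$. Assumptions~\ref{as:smooth}--\ref{as:descent} hold with $\sigma_\Omega=0$. The update $w_{t+1}=w_{t+1/2}-\eta v_t$ gives $w_t=(9/8)^tu$. The right side of~\eqref{eq:yun} is then negative for every $T$.

\medskip\noindent\textbf{Dropping Assumption~\ref{as:descent}(b).}
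Use~\eqref{eq:update} with $\eta=\frac14$, $r=\frac12$ and $L_t(w)=L(w)+\sqrt2\,\varepsilon_t\langle z,w\rangle$. By induction, $w_t$, $\nabla L(w_t)$ and $\nabla L_t(w_t)$ all have the form $(5/8)^tu+yz$ with $y\in\sqrt2\,\mathbb{Q}$. Since $y\ne(5/8)^t$, both gradients are filtered to $(5/8)^tu$. So Assumption~\ref{as:ascent} holds with $\sigma_\Omega=0$. Assumption~\ref{as:descent}(a) holds because $\xi_t=\sqrt2\,\varepsilon_tz$. However,
\[
w_1=\tfrac58u-\tfrac{\sqrt2}{4}\varepsilon_0z,\qquad L(w_1)=\tfrac{177}{128}>L(w_0),
\]
so the right side of~\eqref{eq:yun} is negative at $T=1$.

\medskip\noindent\textbf{Dropping Assumption~\ref{as:descent}(a).}
Use~\eqref{eq:update} with $\eta=r=\frac1{10}$ and $L_t(w)=L(w)+\varepsilon_t\phi(\langle u,w\rangle)$, where $\phi'(x)=\cos(5\pi(x-1))$. Along the run all gradients are multiples of $u$, so the filter leaves them unchanged. As $|\phi'|\le1$, Assumptions~\ref{as:ascent} and~\ref{as:descent}(b) hold with $\sigma_\Omega=1$. If $\varepsilon_0=1$, then $w_{1/2}=1.2u$, $v_0=0.2u$ and $w_1=0.98u$. If $\varepsilon_0=-1$, then $w_1=u$. At $T=1$, inequality~\eqref{eq:yun} would read
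\[
1\le40\cdot0.0099+0.08+0.4=0.876 .
\]

\medskip\noindent\textbf{The radius $\beta r=1$.}
Let $L_t=L=-\frac12\|w\|^2$ and $r=1$. For every $\eta$, iteration~\eqref{eq:update} gives $w_{t+1/2}=0$ and $w_t=u$. There is no noise, the loss is constant, and the gradient has norm $1$. Hence no bound of the form~\eqref{eq:yun} holds at $\beta r=1$, whatever its constants.

\section{Conclusion}
The convergence theorem for ZSharp follows from a single estimate on the length of $\nabla L(w_t)-\beta\eta v_t$. This estimate gives smaller constants than the original proof and reaches every radius below $1/\beta$. It applies to fresh and shared mini-batches, and to any filter that does not lengthen vectors.

\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Overview}

\noindent\textbf{(A) Complete the square.} With $c=\beta\eta$, the change in loss is controlled by the length of $g-cv$.

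\smallskip\noindent\textbf{(B) Bound the length.} The step removes a fraction $c$ of the gradient $g$. Apart from noise, the ascent perturbation puts back at most a fraction $ca$, where $a=\beta r$.

\smallskip\noindent\textbf{(C) Square.} The remaining fraction $c(1-a)$ absorbs the ascent noise. The three fractions $1-c$, $ca$ and $c(1-a)$ sum to one, so convexity applies. They are positive exactly when $0<c<1$ and $0<a<1$, which explains the range in Theorem~\ref{thm}.

\section{Related Works}

Andriushchenko and Flammarion~\cite{af} proved bounds of the form~\eqref{eq:yun} for unfiltered SAM. They use an alignment lemma followed by a descent lemma, and they treat fresh and shared mini-batches separately. The hypotheses of Corollary~\ref{cor:other}(i) are the ones they use for shared mini-batches. Oikonomou and Loizou~\cite{ol} allow a more general noise model, which we do not cover, and also estimate the second moment of the descent direction in a separate lemma. Mi et al.~\cite{mi} analyze masked perturbations under a bounded-gradient assumption.

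Viewing SAM as a gradient method with relative error is the approach of Khanh et al.~\cite{khanh}. The decomposition into gradient, noise and bias is that of Ajalloeian and Stich~\cite{as}, whose Lemma~2 is the closest predecessor of our Lemma~\ref{lem}. Their bias is a function of the iterate, whereas ours depends on the mini-batch. Applying their lemma to ZSharp requires a further step, such as conditioning on the ascent batch when the descent batch is fresh. Lemma~\ref{lem} allows arbitrary dependence between $\xi$ and $e$ and needs no conditioning. In the noiseless case, Adly and Le~\cite{adly} give a short proof by polarization for all $\beta r<1$ and show that this threshold is necessary. Their factor $1-\beta^2r^2$ is better than our $1-\beta r$ in that case.

The proof in~\cite{yun} can be trimmed, because its first two lemmas and an auxiliary ascent point are not used in its final estimate. What remains is a polarization identity, two Young splittings, separate bounds on two second moments, and a sign check on the coefficient of $\E\|\nabla L(w_{t+1/2})\|^2$. Our proof replaces these by one bound on a length, which is then squared.

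The tools themselves are classical. Completing the square in the smoothness inequality is the usual derivation of the step size $1/\beta$~\cite{nesterov}. Squaring a contraction by convexity is familiar from error recursions for moving averages, as in~\cite{wfl}. Our contribution is to combine the two for this theorem.

\section{Theoretical Analysis: Proof of Convergence}\label{app:proof}

The only outside result we use is the smoothness inequality~\cite[Lemma~1.2.3]{nesterov}: if $\nabla L$ is $\beta$-Lipschitz, then
\[
\bigl|L(y)-L(x)-\langle\nabla L(x),y-x\rangle\bigr|\le\tfrac\beta2\|y-x\|^2\qquad\text{for all }x,y .
\]
Since $\nabla L$ grows at most linearly and $L$ at most quadratically, induction on $t$ shows that the iterates are square-integrable and that all expectations below are finite.

\begin{proof}[Proof of Lemma~\ref{lem}]
Put $v=g+\xi+e$ and $G=\rms{g}$. The smoothness inequality, multiplied by $2\beta$, gives
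\begin{equation}\label{eq:square}
2\beta\,\E\bigl[L(w^+)-L(w)\bigr]\le\E\bigl[-2c\langle g,v\rangle+c^2\|v\|^2\bigr]=\rms{g-cv}^2-G^2 .
\end{equation}
Since $g-cv=(1-c)g-c\xi-ce$ and $\rms{e}\le aG+as$, the triangle inequality gives
\[
\rms{g-cv}\le(1-c)\cdot\rms{g-\tfrac{c}{1-c}\,\xi}+ca\cdot G+c(1-a)\cdot\tfrac{as}{1-a}.
\]
The weights $1-c$, $ca$ and $c(1-a)$ are nonnegative and sum to $1$. By convexity of the square, together with $\E\langle\xi,g\rangle=0$ and $\rms{\xi}\le s$,
\[
\rms{g-cv}^2\le(1-c)\,G^2+\tfrac{c^2}{1-c}\,s^2+ca\,G^2+\tfrac{ca^2}{1-a}\,s^2 .
\]
Substitute this into~\eqref{eq:square} and divide by $c=\beta\eta$ to obtain~\eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Take $w=w_t$, $g=\nabla L(w_t)$, $\xi=\xi_t$, $e=\nabla L(w_{t+1/2})-g$ and $s=\sigma_\Omega/\sqrt b$, so that $w^+=w_{t+1}$. The first two conditions in~\eqref{eq:hyp} are Assumption~\ref{as:descent}. The third follows from Assumptions~\ref{as:smooth} and~\ref{as:ascent} and from~\eqref{eq:filter}:
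\begin{equation}\label{eq:e}
\rms{e}\le a\rms{h_t}\le a\bigl(\rms{g_\Omega}+s\bigr)\le a\bigl(\rms{g}+s\bigr).
\end{equation}
Averaging~\eqref{eq:step} over $t=0,\dots,T-1$ telescopes the loss and gives~\eqref{eq:general}. If $a\le\frac12$ and $c\le\frac14$, then $1-a\ge\frac12$ and $1-c\ge\frac34$. Using these on both sides of~\eqref{eq:general} and multiplying by $2$ gives~\eqref{eq:main}.
\end{proof}

This completes the proof of the main theorem. The corollaries reuse Lemma~\ref{lem}, again with $s=\sigma_\Omega/\sqrt b$.

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
Apply~\eqref{eq:step} as above with $\eta_t$ and $r_t$, and multiply by $2\eta_t$:
\[
\eta_t\,\E\|\nabla L(w_t)\|^2\le4\,\E\bigl[L(w_t)-L(w_{t+1})\bigr]+\bigl(4\beta^2\eta_tr_t^2+\tfrac83\beta\eta_t^2\bigr)s^2 .
\]
The partial sums of the right side are bounded above, which proves the first claim. The second follows because $\sum_t\eta_t=\infty$.
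\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
Let $g=\nabla L(w_t)$. In each case it suffices to write $w_{t+1}=w_t-\eta(g+\xi+e)$ so that~\eqref{eq:hyp} holds, and then to average as before.

(i) Take $\xi=\nabla L_t(w_t)-g$ and $e=\nabla L_t(w_{t+1/2})-\nabla L_t(w_t)$. The conditions on $\xi$ follow from the hypotheses. By the smoothness of $L_t$ and~\eqref{eq:filter},
\[
\rms{e}\le\beta r\rms{h_t}\le\beta r\rms{g+\xi}\le\beta r\bigl(\rms{g}+s\bigr).
\]

(ii) Take $\xi=\xi_t$ and $e=\nabla L(w_{t+1/2})-g-(r/\eta)h_t$. Then $\|e\|\le(\beta r+r/\eta)\|h_t\|$, so~\eqref{eq:e} holds with $a=\beta r+r/\eta$.
\end{proof}

\end{document}
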